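# Process-constrained batch Bayesian optimisation with shared batch noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In process-constrained batch Bayesian optimisation, the experiments of a batch share the values of $m$ hard-to-change variables, and only the other $n$ variables vary. Experiments that share a set-up also share its error, which no batch size can average out. We determine the cost of this error for objectives in a ball of the Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$, $d=m+n$, with Gaussian noise of fixed positive variance at both the batch level and the run level. After $T$ batches of size $K\ge2$, the minimax simple regret and average best-in-batch regret are, up to logarithmic factors,
$$(TK)^{-\frac{\nu}{2\nu+d}}+T^{-\frac{\nu}{m}}+T^{-\frac{\nu+n/2}{2\nu+d}}.$$
The last term is the rate of an $m$-dimensional problem of smoothness $\nu+n/2$, so the free variables make the constrained ones easier to optimise. For large $K$, any outer loop that sees only the noisy optimal value of the inner problem is polynomially slower. When every run is charged, we determine the minimax regret up to logarithmic factors for $\nu\le3$. It contains a further term, the price of deliberately suboptimal control runs. With one free variable, this second formula fails for every $\nu>3$.

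## 1 Introduction

Many experiments are run in batches on a single set-up. A furnace holds several alloy samples at one temperature, and each sample can be withdrawn at its own time. Vellanki et al. [20] formalised this as *process-constrained batch Bayesian optimisation*. In their nested method, an inner loop optimises the free variables and reports its best value to an outer loop, which chooses the constrained variables.

A shared set-up also has a statistical consequence. If the furnace atmosphere or the raw material is slightly off, every sample in the batch is affected. In the design of experiments this is called the *whole-plot error* of a split-plot design [9]. Differences within a batch cancel the error, but they also cancel the main effect of the constrained variables. The variance of a batch mean stops falling once the batch size exceeds a constant, which suggests that large batches are wasted. We show that for Matérn objectives this conclusion is wrong.

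We formulate the problem as follows. Write $x=(c,u)\in\mathcal X=[0,1]^m\times[0,1]^n$, where $c$ is constrained, $u$ is free, $m,n\ge1$ and $d=m+n$. In batch $t=1,\dots,T$, a possibly randomised algorithm uses the earlier data to choose $K\ge2$ points $x_{t,k}=(c_t,u_{t,k})$. It observes
$$y_{t,k}=f(x_{t,k})+\eta_t+\zeta_{t,k},\qquad \eta_t\sim N(0,\tau^2),\quad \zeta_{t,k}\sim N(0,\sigma^2).\tag{1}$$
All noise terms are independent, and $\sigma,\tau>0$ are fixed. At the end the algorithm recommends a point $\hat x$. With $\Delta(x)=\max_{\mathcal X} f-f(x)$, the *simple*, *batch* and *full* regrets are
$$\Delta(\hat x),\qquad \frac1T\sum_t\min_k\Delta(x_{t,k}),\qquad \frac1{TK}\sum_{t,k}\Delta(x_{t,k}).$$
The best-in-batch criterion is the one used in [20]. The minimax value of a regret is the smallest worst-case expectation that an algorithm can achieve over a ball of the Matérn-$\nu$ space.

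We prove that, for every $\nu>0$, the minimax simple and batch regrets equal
$$\rho(T,K)=(TK)^{-\frac{\nu}{2\nu+d}}+T^{-\frac{\nu}{m}}+T^{-\frac{\nu+n/2}{2\nu+d}}\tag{2}$$
up to logarithmic factors (Theorem 1). The first term is the rate of $TK$ unconstrained sequential experiments with independent noise. The full parallel speed-up therefore lasts until $K$ reaches $\min\{T^{n/(2\nu)},T^{(2\nu+n)/m}\}$.

The reason is that an *average* of $f$ over the free variables is smoother in $c$ than $f$ itself. The *maximum* over the free variables has no such gain. As a result, the nested architecture is polynomially suboptimal for large $K$, even with an exact inner solver (Proposition 1).

Measuring such averages requires runs that are known to be poor, which we call *controls*. The full regret charges for them. For $\nu\le3$, which includes the usual choices $1/2$, $3/2$ and $5/2$, we find how far from the optimum the controls should lie and obtain the minimax full regret (Theorem 2). It can be polynomially larger than (2).

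## 2 Related background

### 2.1 Bayesian optimisation with Matérn kernels

The Matérn-$\nu$ space on $\mathcal X$ consists of the restrictions of functions in the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm [10]. We therefore work with
$$\mathcal F=\{f:\|f\|_{H^s(\mathbb R^d)}\le B\}.$$
The parameters $\nu,m,n,B,\sigma,\tau$ are known. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on them but never on $T$ or $K$.

For $T$ sequential experiments, the minimax simple and average regrets are $T^{-\nu/(2\nu+d)}$ up to logarithms [17, 12]. Without noise, the simple regret is of order $T^{-\nu/d}$ [2]. The first two terms of (2) are the counterparts of these rates. We use the bump functions of these lower bounds, phased elimination as in [12], and local polynomials as in [14].

### 2.2 Batch and process-constrained methods

Regret bounds for unconstrained batches appear in [4, 5, 12] and have recently been sharpened in [15, 19]. The distinction between batch and full regret comes from [4]. Process constraints were introduced in [20] and extended to multi-reactor systems in [7], and set-up costs are studied in [13, 16]. We know of no earlier minimax analysis of model (1).

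### 2.3 Shared vs. independent noise

Pairing runs to cancel a common bias is standard, and is used in Bayesian optimisation by [11]. Without a process constraint, pairing each run with one fixed reference point removes $\eta_t$ entirely. Under the constraint, no reference point is available to all batches.

A related transition between within-curve and between-curve noise occurs in functional data analysis [3], where all curves share one domain. For sequential optimisation, Sobolev balls have the same rates as the Hölder balls in which they embed [18]. This equivalence fails in model (1), as noted in Section 4.1.

## 3 Proposed method

Put $\nu'=\nu+n/2=s-m/2$. For a cube $J\subset[0,1]^n$, let $F_J(c)$ be the mean of $f(c,\cdot)$ over $J$. For a single point, put $F_{\{u\}}(c)=f(c,u)$. "Polynomial" always means one of degree at most $\lceil s\rceil$.

**Nodes.** Every nonempty compact set $E$ in $\mathbb R^m$ or $\mathbb R^n$ contains $O(1)$ *nodes* $z$, with functions $|\ell_z|\le1$ on $E$, such that $P=\sum_zP(z)\ell_z$ on $E$ for every polynomial $P$. To see this, take a basis of the polynomials restricted to $E$, choose points maximising the absolute value of its evaluation determinant, and apply Cramer's rule. This is the barycentric spanner of [1].

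Suppose a function is within $\delta$ of a polynomial on $E$ and its node values are known to within $\delta$. Then interpolation recovers it to within $O(\delta)$ on $E$.

**Measurements.** Let $A\subset\mathcal X$ be a finite set of candidates and $\pi A$ its projection on the constrained variables. For each $c\in\pi A$, fix a *partner* $\bar x(c)\in A$ with constrained part $c$, and put $\bar f(c)=f(\bar x(c))$. We use two measurements, each with $N$ repetitions.

- $\mathrm{Level}(c)$ runs $N$ batches of copies of $\bar x(c)$ and averages the observations. It estimates $\bar f(c)$.
- $\mathrm{Contrast}(c,J)$ runs $N$ pairs $\big((c,u),\bar x(c)\big)$, with independent $u$ uniform on $J$, and averages the differences. It estimates $F_J(c)-\bar f(c)$.

All pairs with the same $c$ are packed $\lfloor K/2\rfloor$ to a batch, and spare places are filled with $\bar x(c)$. Contrasts are thus free of the shared error, and every batch contains a candidate.

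**Mesh.** For $h=2^{-j}$ with $j\ge2$, cut $[0,1]$ at the multiples of $h$, and also at $h2^{-i}$ and $1-h2^{-i}$ for $1\le i\le j$. This partitions $[0,1]$ into at most $2/h$ intervals. Products of $m$ intervals are *columns*, and products of $d$ intervals are *cells*.

A naïve approach would call Level in every column. Algorithm 1 instead links the columns through a ladder of averages over growing cubes, and calls Level only at the top. The telescoping is in the spirit of multilevel Monte Carlo [8].

---

**Algorithm 1** Survey$(A,h,\bar r)$, with control radius $\bar r\le1$.

Put $\delta=h^\nu$ and $r_w=(w^{\nu'}/\delta)^{2/n}$. Note that $r_h=h$, and $r_w\ge w$ for $w\ge h$.

1. For every cell $I\times J$ meeting $A$, measure $\mathrm{Contrast}(c',\{u'\})$ for all nodes $c'$ of $\pi A\cap I$ and all nodes $u'$ of the closure of $J$. Call these $c'$ the *column nodes*.
2. If $\bar r<h$, put $W=h$, estimate $\bar f$ at each column node by Level, and go to step 5.
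3. Otherwise, let $W$ be the largest power of two with $r_W\le\bar r$. Consider each dyadic cube $D\subset[0,1]^m$ of side $w\in[h,W]$ that meets $\pi A$. Choose $(c_D,u_D)\in A$ with $c_D\in D$, and a cube $J_D\subset[0,1]^n$ of side $r_w$ containing $u_D$. At each node $c$ of $\pi A\cap D$:
   - if $w=W$, estimate $F_{J_D}(c)$ by $\mathrm{Contrast}(c,J_D)+\mathrm{Level}(c)$;
   - if $w<W$ and $D^+$ is the parent of $D$, estimate $(F_{J_D}-F_{J_{D^+}})(c)$ by $\mathrm{Contrast}(c,J_D)-\mathrm{Contrast}(c,J_{D^+})$.

   Interpolate these values on $\pi A\cap D$.
4. For each column node $c'$, let $D$ be the dyadic cube of side $h$ containing it. Add the interpolants of $D$ and of its ancestors up to side $W$, evaluated at $c'$. Subtract $\mathrm{Contrast}(c',J_D)$. The result estimates $\bar f(c')$.
5. Add the estimates of $\bar f(c')$ to the contrasts of step 1. Interpolate in each cell with weights $\ell_{c'}(c)\ell_{u'}(u)$, and return the resulting function $\hat f$ on $A$.

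---

**Algorithm 2** Elimination with target accuracy $\varepsilon\le1$.

Put $\Lambda=1+\log(1/\varepsilon)$. Let $A$ be a finite grid so fine that every $f\in\mathcal F$ has a grid point with $\Delta\le\varepsilon$.

For $h=\frac14,\frac18,\dots$, while $\delta=h^\nu\ge\varepsilon$:

1. Set $\bar r=1$ for simple or batch regret, and $\bar r=\min\{1,K\delta\}$ for full regret.
2. Compute $\hat f=\mathrm{Survey}(A,h,\bar r)$ with $N=\lceil\Lambda\delta^{-2}\rceil$.
3. Delete every $x\in A$ with $\hat f(x)<\max_A\hat f-2C_1\Lambda\delta$, where $C_1$ is the constant of Lemma 2.

Recommend any surviving point, and fill all remaining batches with it. Stop earlier if the $T$ batches run out.

---

### 3.1 Convergence analysis

For $0<\varepsilon\le1$, define $w_\varepsilon(r)=(\varepsilon r^{n/2})^{1/\nu'}$ and
$$\Phi(\varepsilon)=\frac{\varepsilon^{-2-d/\nu}}K+\varepsilon^{-m/\nu}+\varepsilon^{-2-m/\nu'},\qquad
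\Psi(\varepsilon)=\max_{\varepsilon^{1/\nu}\le r\le1}\frac{\min\{1,\,r/(K\varepsilon)\}}{\varepsilon^2\,w_\varepsilon(r)^m}.$$
These count the batches needed for accuracy $\varepsilon$, with $\Psi$ accounting for controls. With $\gamma=\min\{2,m/\nu\}$, we have for $0<\theta\le1$
$$\Phi(\theta\varepsilon)\ge\theta^{-\gamma}\Phi(\varepsilon),\qquad\Psi(\theta\varepsilon)\ge\theta^{-\gamma}\Psi(\varepsilon).\tag{3}$$
For $\varepsilon\le\delta\le1$, we also have
$$\delta\Phi(\delta)\le2\varepsilon\Phi(\varepsilon),\qquad\delta\Psi(\delta)\le\varepsilon\Psi(\varepsilon).\tag{4}$$
These inequalities hold term by term, with one exception: in (4), when $m<\nu$, bound the second term of $\Phi$ by the third.

**Lemma 1.** *Let $f\in\mathcal F$ and $h,w,r\in(0,1]$.*

*(a) There is a smooth $f_h$ with $\|f-f_h\|_\infty\lesssim h^\nu$. Its derivatives of any fixed order $k$ are $O(h^{\nu-k})$ if $k>\nu$, and $O(1+\log(1/h))$ if $k\le\nu$. On each box with sides at most $h$, $f$ is within $O(h^\nu)$ of a polynomial.*

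*(b) If $J$ is a cube of side $r$, then on each cube of side $w$, $F_J$ is within $O(w^{\nu'}r^{-n/2})$ of a polynomial.*

*Proof.* Obtain $f_h$ by discarding the frequencies $|\xi|>1/h$. By Cauchy–Schwarz, the error and the derivatives of order $k$ are bounded by constant multiples of
$$\Big(\int_{|\xi|>1/h}|\xi|^{-2s}d\xi\Big)^{1/2}\quad\text{and}\quad\Big(\int_{|\xi|\le1/h}(1+|\xi|)^{2k-2s}d\xi\Big)^{1/2}.$$
These give the stated bounds. Taylor's theorem for $f_h$ gives the polynomial.

For (b), the Minkowski and Cauchy–Schwarz inequalities and Plancherel's identity give
$$\|F_J\|_{H^s(\mathbb R^m)}\le r^{-n}\int_J\|f(\cdot,u)\|_{H^s(\mathbb R^m)}\,du\lesssim r^{-n/2}.$$
Now repeat the proof of (a) in dimension $m$, where $s-m/2=\nu'$. ☐

**Lemma 2.** *There is a constant $C_1$ such that, with probability at least $1-\varepsilon$, every survey in Algorithm 2 satisfies $|\hat f-f|\le C_1\Lambda\delta$ on $A$. On this event, $\Delta\lesssim\Lambda\delta$ on $A$ during each survey, and $\Delta\lesssim\Lambda\varepsilon$ on $A$ after the last one. The number of batches in a survey is*
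$$O\big(h^{-m}+Nh^{-d}/K+NW^{-m}\big).\tag{5}$$

*Proof.* We may analyse the run that ignores the limit of $T$ batches. Given the past, each measurement is unbiased and sub-Gaussian with variance proxy $O(1/N)$. There are $O(\varepsilon^{-d/\nu})$ measurements in all. By a union bound, for a large constant $C_0$, all have error at most $C_0\delta$ with probability at least $1-\varepsilon$.

We have $w^{\nu'}r_w^{-n/2}=\delta$. By Lemma 1(b), each function interpolated in step 3 is therefore within $O(\delta)$ of a polynomial on its cube, so its interpolant has error $O(\delta)$. The sum in step 4 has $O(\Lambda)$ terms, whose targets telescope to $F_{J_D}(c')$. Hence $\bar f(c')$ is estimated to within $O(\Lambda\delta)$. This also holds if step 2 is used. Lemma 1(a) now gives the accuracy of step 5.

The best grid point is consequently never deleted, and each survivor has $\Delta\le4C_1\Lambda\delta+\varepsilon$. Successive values of $\delta$ differ by a constant factor, and the first is a constant. This gives the bounds on $\Delta$.

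A survey uses $O(h^{-m})$ distinct values of $c$, $O(Nh^{-d})$ pairs and $O(W^{-m})$ calls to Level. Each value of $c$ causes at most one incomplete batch of pairs, which proves (5). ☐

For the full regret we must also pay for the nodes in step 1, which need not be candidates. A cell can contain both a near-optimal point and much worse points. The next lemma shows that such cells are rare. It uses the idea, familiar from Fefferman and Phong [6], that a nonnegative function with a large Hessian near a zero is strongly convex in some direction.

**Lemma 3.** *Let $G\ge0$ be a $C^3$ function on $[0,1]^d$ whose partial derivatives of orders one to three are bounded by $\Gamma$. For every $b\ge0$, the closed cells $Q$ of the mesh satisfy*
$$\sum_{Q:\ \min_QG\le b}\ \max_QG\ \lesssim\ (b+\Gamma h^3)\,h^{-d}\log(1/h).$$

The proof is in the supplementary material.

**Lemma 4.** *Let $\nu\le3$ and $\bar r=\min\{1,K\delta\}$. On the event of Lemma 2, the sum of $\Delta/K$ over all runs of a survey is $O\big(\Lambda^3\delta\,(\Phi+\Psi)(\delta)\big)$.*

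*Proof.* There are three kinds of run.

*Partners.* We first show that $\delta^{-2}W^{-m}\lesssim(\Phi+\Psi)(\delta)$. If $K\delta<h$, then $W=h$, and we take $r=h$ in $\Psi$. Otherwise $W>w_\delta(\bar r)/2$. We then take $r=K\delta$ in $\Psi$ if $K\delta\le1$, and use the third term of $\Phi$ if $K\delta>1$. By (5), the survey has $O(\Lambda(\Phi+\Psi)(\delta))$ batches. The partners contribute $O(\Lambda\delta)$ per batch.

*Nodes of step 1.* Put $G=\max_{\mathcal X}f-f_h+C\delta$, with $C$ large enough that $\Delta\le G\le\Delta+2C\delta$. By Lemma 1(a) and $\nu\le3$, Lemma 3 applies with $\Gamma\lesssim\Lambda h^{\nu-3}$ and $b\lesssim\Lambda\delta$. Each cell meeting $A$ receives $O(N)$ such runs. They contribute
$$O\big((N/K)\,\Lambda^2\delta h^{-d}\big)=O(\Lambda^3\delta\,\Phi(\delta)).$$

*Controls of steps 3 and 4.* For each dyadic $w\in[h,W]$, there are $O(w^{-m})$ contrasts that use cubes of side $r_w$.

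If $\nu\le1$, we use $\Delta=O(1)$ and $h^{-m}\le\delta h^{-d}$. The controls then contribute $O(\Lambda\delta\Phi(\delta))$.

If $\nu>1$, then $f$ is Lipschitz. A control drawn from $J_D$ has its constrained part in $D$, so it is within distance $O(r_w)$ of $(c_D,u_D)\in A$. Its gap is therefore $O(\Lambda\delta+r_w)$. The terms $\Lambda\delta$ are absorbed by the bound for partners. Since $h\le r_w\le\min\{1,K\delta\}$ and $w_\delta(r_w)=w$,
$$\frac NK\,w^{-m}r_w\lesssim\Lambda\delta\cdot\frac{r_w/(K\delta)}{\delta^2w^m}\le\Lambda\delta\,\Psi(\delta).$$
Summing over the $O(\Lambda)$ values of $w$ completes the proof. ☐

For $T\ge3$, let $\varepsilon_1,\varepsilon_2\in(0,1]$ be the unique solutions of
$$\Phi(\varepsilon_1)=T,\qquad\Phi(\varepsilon_2)+\Psi(\varepsilon_2)=T.$$
Then $\varepsilon_1\asymp\rho(T,K)$ and $\varepsilon_2\ge\varepsilon_1\ge T^{-1/2}$. In particular, $\Lambda\lesssim\log T$ below.

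**Theorem 1.** *In model (1), let $\nu>0$, $K\ge2$ and $T\ge3$. The minimax simple regret and the minimax batch regret over $\mathcal F$ are both $\Omega(\rho(T,K))$ and $O(\rho(T,K)\log^CT)$, for a constant $C$.*

**Theorem 2.** *In the same setting, the minimax full regret over $\mathcal F$ is $\Omega(\varepsilon_2)$. If $\nu\le3$, it is also $O(\varepsilon_2\log^4T)$.*

*Proof of the upper bounds.* The failure event of Lemma 2 adds $O(\varepsilon)$ to each expected regret.

Take $\bar r=1$. By (5), a survey uses $O(\Lambda\Phi(\delta))$ batches, each containing a point with $\Delta\lesssim\Lambda\delta$. There are $O(\Lambda)$ surveys. By (4), the batch regret is
$$O\big(\Lambda^3\varepsilon\Phi(\varepsilon)/T+\Lambda\varepsilon\big),$$
and we set $\varepsilon=\varepsilon_1$.

For simple regret, (3) shows that all surveys together use $O(\Lambda\Phi(\varepsilon))$ batches. With $\varepsilon=\varepsilon_1(C'\log T)^{1/\gamma}$ and $C'$ large, they finish within the budget, and the regret is $O(\Lambda\varepsilon)$. If this $\varepsilon$ exceeds one, the claim is trivial.

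For full regret, Lemma 4 and (4) give $O\big(\Lambda^4\varepsilon(\Phi+\Psi)(\varepsilon)/T+\Lambda\varepsilon\big)$. Set $\varepsilon=\varepsilon_2$. ☐

If $\nu\le n$, then $\Psi(\varepsilon)\le\varepsilon^{-3-m/\nu}/K\le\Phi(\varepsilon)$, so $\varepsilon_2\asymp\rho$. Section 4.5 gives a case in which the two rates differ.

## 4 Lower bounds and case studies

### 4.1 Matching lower bounds

Fix an algorithm. Let $P_i$ be the law of its whole interaction, including its recommendation, when the objective is $f_i$.

**Lemma 5.** *Let $f_0,\dots,f_M\in\mathcal F$ and $S_1,\dots,S_M\subset[0,1]^m$. Suppose that each $c$ lies in at most $M/8$ of the sets, and that $\max_{\mathcal X}f_i-f_i(c,u)\ge\varepsilon'$ whenever $i\ge1$ and $c\notin S_i$. If*
$$\sum_{i\ge1}\mathrm{TV}(P_0,P_i)\le M/4\qquad\text{or}\qquad\sum_{i\ge1}\mathrm{KL}(P_0\|P_i)\le M/8,$$
*then each of the three regrets has worst-case expectation at least $\varepsilon'/2$.*

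*Proof.* The second condition implies the first, by the inequalities of Pinsker and Jensen. Let $Z_i$ be the fraction of batches with $c_t\in S_i$. The average of $\mathbb E_0Z_i$ over $i$ is at most $1/8$, so $\mathbb E_iZ_i\le3/8$ for some $i$. This bounds the batch regret from below, and hence the full regret. For simple regret, let $Z_i$ indicate that the recommended $c$ lies in $S_i$. ☐

A shift $v\in\mathbb R^K$ in the means of a batch can be produced by shifting $\eta_t$ by any $z\in\mathbb R$ and each $\zeta_{t,k}$ by $v_k-z$. By data processing, the divergence for that batch is at most
$$\frac{z^2}{2\tau^2}+\sum_k\frac{(v_k-z)^2}{2\sigma^2}.\tag{6}$$
By the chain rule, $\mathrm{KL}(P_0\|P_i)$ is at most the $P_0$-expectation of the sum of these bounds over batches.

Let $\varepsilon$ be smaller than a suitable constant, and put $h=\varepsilon^{1/\nu}$. In each dimension $k$, fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one on $[-1,1]^k$ and is supported in $(-2,2)^k$. For $h\le r\le1$ and $w=w_\varepsilon(r)\le r$, define the bumps
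$$\varphi_i(c,u)=a\varepsilon\,\chi\Big(\frac{c-c^i}w\Big)\chi\Big(\frac{u-u^i}r\Big).$$
Scaling the Fourier transform gives $\|\varphi_i\|_{H^s}\lesssim a\varepsilon w^{m/2-s}r^{n/2}=a$.

We take $f_i=f_0+\varphi_i$, and let $S_i$ be the projection of the support of $\varphi_i$. Smooth functions specified on $\mathcal X$ are extended with a fixed cutoff. For a small constant $a$, all the functions below belong to $\mathcal F$. In each family, $f_0$ is maximal at the bump centres, so the gap condition of Lemma 5 holds with $\varepsilon'=a\varepsilon$.

**(i) Run-level noise.** Take $f_0=0$ and $r=w=h$, with centres on a $4h$-grid of $\mathcal X$. Then $M\asymp h^{-d}$ and the supports are disjoint. Taking $z=0$ in (6) gives $\sum_i\mathrm{KL}\lesssim TK\varepsilon^2$.

In the next three families, $u^i=0$ and the $c^i$ form a $4w$-grid. Thus $M\asymp w^{-m}$ and the sets $S_i$ are disjoint.

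**(ii) Number of set-ups.** Take $f_0=0$ and $r=w=h$. The interactions with $f_0$ and $f_i$ can be coupled until some $c_t$ lies in $S_i$. Hence $\sum_i\mathrm{TV}\le T$.

**(iii) Shared noise.** Take $f_0=0$ and $r=1$, so that $M\asymp\varepsilon^{-m/\nu'}$. On $\mathcal X$, the bumps do not depend on $u$. Taking $z=\varphi_i(c_t,0)$ gives $\sum_i\mathrm{KL}\lesssim T\varepsilon^2$, whatever the value of $K$.

If $T$ is below a small constant multiple of $\Phi(\varepsilon)$, Lemma 5 applies to one of these three families. By (3), this is the case for $\varepsilon=\theta\varepsilon_1$ with a small constant $\theta$. This completes the proof of Theorem 1.

**(iv) Controls.** Take $f_0=-a(u_1+\dots+u_n)$ and any $r\in[h,1]$. We may assume that the expected full regret under $f_0$ is at most $\varepsilon$, since otherwise there is nothing to prove. A run with $\|u\|_\infty>r$ has gap at least $ar$, so the expected number of such runs is $O(TK\varepsilon/r)$. With $z=\varphi_i(c_t,0)$, only these runs contribute to the sum in (6). Therefore
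$$\sum_i\mathrm{KL}(P_0\|P_i)\lesssim T\varepsilon^2(1+K\varepsilon/r).$$
Choose the $r$ that attains the maximum in $\Psi(\varepsilon)$. Lemma 5 then applies whenever $T$ is below a small constant multiple of $\Psi(\varepsilon)$. Combining this with (i)–(iii) at $\varepsilon=\theta\varepsilon_2$ completes the proof of Theorem 2. ☐

In a Hölder ball of smoothness $\nu$, family (iii) can use the smaller width $w=h$. The regret there is at least of order $T^{-\nu/(2\nu+m)}$ for every $K$. So (2) cannot be obtained by embedding the Matérn space in a Hölder space.

### 4.2 The nested outer loop

The analysis in [20] models the outer observation as the inner optimum $g(c)=\max_uf(c,u)$ plus noise. We consider the ideal case in which the inner problem is solved exactly.

**Proposition 1.** *Suppose that the values $c_t$ and the recommended $c$ are chosen using only the observations $g(c_t)+\eta_t$. Then all three worst-case regrets over $\mathcal F$ are $\Omega(T^{-\beta/(2\beta+m)})$, where $\beta=\min\{\nu,2\}$.*

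*Proof.* Take $f_0=0$. Family (ii) gives $M\asymp\varepsilon^{-m/\nu}$ functions $g_i$ of height $a\varepsilon$ with disjoint supports. The functions $f_i=au_1(\varepsilon-\|c-c^i\|^2)$, with the $c^i$ on a $4\sqrt\varepsilon$-grid, give $M\asymp\varepsilon^{-m/2}$ such functions, namely $g_i=a(\varepsilon-\|c-c^i\|^2)_+$.

In both cases the laws of the outer interaction satisfy $\sum_i\mathrm{KL}\lesssim T\varepsilon^2$. The proof of Lemma 5 involves only the constrained variables, so it applies when $T$ is below a small multiple of $\varepsilon^{-2-m/\beta}$. ☐

The exponent $\beta/(2\beta+m)$ is strictly smaller than both $\nu/m$ and $\nu'/(2\nu'+m)$. For $K\ge T^{n/(2\nu)}$, this architecture is therefore polynomially worse than (2), for all $\nu$, $m$ and $n$.

### 4.3 Smoothness above three

The condition $\nu\le3$ in Theorem 2 cannot be relaxed uniformly in the dimensions.

**Proposition 2.** *Let $n=1$ and $\nu>3$. There is $a'>0$ such that, for small $\varepsilon$ and $K=\lceil\varepsilon^{-1/\nu}\rceil$, the minimax full regret is $\Omega(\varepsilon)$ whenever*
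$$T\le a'\varepsilon^{-(\nu-3)/(\nu s)}\,(\Phi+\Psi)(\varepsilon).$$

*Proof.* Here $(\Phi+\Psi)(\varepsilon)\asymp\varepsilon^{-2}h^{-m}$. Put $q=\lfloor h^{-(\nu-3)/s}\rfloor$. For small $h$, $q$ is large and at most $1/(4h)$. Let
$$f_0(c,u)=-aq^{-s}\sin^2\big(\pi(qc_1-u/2)\big),$$
which has norm $O(a)$. Let $v(c)\in[-\frac12,\frac32)$ equal $2qc_1$ modulo 2. On $\mathcal X$, the gap of $f_0$ satisfies $\Delta_0(c,u)\gtrsim q^{-s}(u-v(c))^2$.

Use bumps with $r=w=h$. Their centres have $u,c_2,\dots,c_m$ on a $4h$-grid and $c_1=(k+u/2)/q$ for integers $0\le k<q$. The centres maximise $f_0$, the supports are disjoint, and $M\asymp qh^{-m}$. Each $c$ lies in at most one $S_i$ per grid value of $u$, hence in at most $M/8$ sets.

In (6), take $z_i=\varphi_i(c_t,v(c_t))$. Disjointness gives $\sum_iz_i^2\lesssim\varepsilon^2$. The following sum has at most two nonzero terms, so
$$\sum_i\big(\varphi_i(c_t,u)-z_i\big)^2\lesssim\varepsilon^2h^{-2}(u-v(c_t))^2\lesssim\varepsilon^2h^{-2}q^s\Delta_0(c_t,u).$$
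We may again assume that the expected full regret under $f_0$ is at most $\varepsilon$. Then
$$\sum_i\mathrm{KL}\lesssim T\varepsilon^2(1+K\varepsilon q^sh^{-2})\lesssim T\varepsilon^2.$$
Lemma 5 applies when $T$ is below a small multiple of $q\varepsilon^{-2}h^{-m}$. ☐

### 4.4 Batch errors that vary with the free variables

The gain in smoothness does not require the shared error to be exactly constant. Fix $0<\mu\le1$. Replace $\eta_t$ in (1) by $\eta_t(u_{t,k})$, where the $\eta_t$ are independent copies of a continuous centred Gaussian process with
$$\operatorname{Var}\eta(u)\le\tau^2,\qquad\operatorname{Var}\big(\eta(u)-\eta(u')\big)\le\tau^2\|u-u'\|^{2\mu}.$$

**Proposition 3.** *Take the worst case over $\mathcal F$ and over these noise laws. Up to logarithmic factors, the minimax simple regret is $\rho(T,K)$ if $2\mu\ge mn/(2\nu+n)$, and $\rho(T,K)+T^{-\nu/(2\nu+m-2\mu)}$ otherwise.*

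*Proof.* We show that accuracy $\varepsilon=h^\nu$ takes $\Phi(\varepsilon)+\varepsilon^{-2}h^{2\mu-m}$ batches, up to logarithms. The added term is at most the third term of $\Phi$ exactly when $2\mu\ge mn/(2\nu+n)$.

*Lower bound.* Constant errors are allowed, which gives $\Phi$. Next take $\eta_t(u)=ah^\mu Z_t\chi(u/h)$ with standard normal $Z_t$, and use family (ii). Each bump can be absorbed into a shift of $Z_t$, so $\sum_i\mathrm{KL}\lesssim T\varepsilon^2h^{-2\mu}$, while $M\asymp h^{-m}$. Apply Lemma 5.

*Upper bound.* Let $h$ be dyadic and $N=\lceil\Lambda\varepsilon^{-2}\rceil$. For a node $u$ of a closed dyadic cube $J_0$ of side $h$, let $J_0\subset\dots\subset J_j=[0,1]^n$ be its chain of ancestors, and put $J_{-1}=\{u\}$. Then
$$f(\cdot,u)=F_{J_j}+\sum_{i=0}^j(F_{J_{i-1}}-F_{J_i}).$$
Over all such $u$, there are $O(r^{-n})$ distinct differences in which $J_i$ has side $r$. By Lemma 1, each is within $O(\varepsilon)$ of a polynomial on cubes of side at most $w_\varepsilon(r)$. Partition $[0,1]^m$ into $O(w_\varepsilon(r)^{-m})$ such cubes.

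At each of their nodes, estimate each difference from $N$ pairs drawn uniformly from $J_{i-1}\times J_i$. Put at most $\lfloor r^{-2\mu}\rfloor$ pairs for any one difference in a batch. Given the sampled points, the shared errors then contribute a Gaussian term of variance $O(1/N)$. Cyclic packing needs $O(1+Nr^{2\mu}+Nr^{-n}/K)$ batches per node. Estimate $F_{J_j}$ at the nodes for $r=1$ from one uniform run in each of $N$ batches.

As in Lemma 2, interpolation in $c$ and then in $u$ recovers $f$ to within $O(\Lambda\varepsilon)$ with probability at least $1-\varepsilon$. We recommend an $\varepsilon$-maximiser of the estimate. The number of batches is of order at most
$$\sum_{r\text{ dyadic},\ h\le r\le1}w_\varepsilon(r)^{-m}\big(1+Nr^{2\mu}+Nr^{-n}/K\big).$$
Each of the three parts is a power of $r$, so it is largest at $r=h$ or $r=1$. This gives the claimed count. ☐

### 4.5 Heat treatment with a Matérn-5/2 objective

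We evaluate the rates for the dimensions of the furnace problem.

A two-stage treatment, as in [20], has two temperatures and two durations, so $m=n=2$. With $\nu=5/2$, the optimal simple regret is $(TK)^{-5/18}+T^{-7/18}$ up to logarithms. Larger batches keep their full value until $K=T^{2/5}$. The ideal nested outer loop cannot improve on $T^{-1/3}$.

A single stage has $m=n=1$. The maximum in $\Psi(\varepsilon)$ is then attained at $r=K\varepsilon$, clipped to $[\varepsilon^{2/5},1]$. Theorem 2 gives the following rates, up to logarithms.

| Batch size | Minimax full regret |
|---|---|
| $K\le T^{1/6}$ | $(TK)^{-5/14}$ |
| $T^{1/6}\le K\le T^{1/4}$ | $T^{-5/12}$ |
| $T^{1/4}\le K\le T^{3/7}$ | $T^{-2/5}K^{-1/15}$ |
| $K\ge T^{3/7}$ | $T^{-3/7}$ |

The regret falls, stalls, falls again once a batch is large enough to afford controls, and finally saturates. The simple regret is $(TK)^{-5/14}+T^{-3/7}$. For $K=T^\alpha$ with $1/6<\alpha<3/7$, the two criteria therefore differ polynomially, whereas in sequential Matérn optimisation they agree up to logarithms.

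## 5 Conclusion

We have determined, up to logarithmic factors, the minimax simple and batch regrets of process-constrained optimisation with shared Gaussian batch noise, for every Matérn smoothness. Batches of polynomial size remain fully useful, because averaging over the free variables adds $n/2$ to the smoothness in the constrained ones. Passing only the inner optimum to an outer loop loses this gain.

For $\nu\le3$ we have also determined the minimax full regret, which includes the price of control runs. The exact full regret for $\nu>3$ remains open. Proposition 2 shows that it involves at least one further term when $n=1$.

## Supplementary material

**Derivation for Lemma 3.** Assume $\Gamma>0$, since otherwise the claim is immediate. For each cell $Q$ in the sum, choose $x\in Q$ with $G(x)\le b$. Let $H$ be the Hessian at $x$, and put $\lambda=\max_{i,k}|H_{ik}|\le\Gamma$.

*One cell.* Let $l$ be the length of the $i$th side of $Q$. If this side touches $0$ or $1$, then $l=h^2$ and $l|\partial_iG(x)|\le\Gamma h^2$. Otherwise the grading of the mesh ensures that $x\pm le_i\in[0,1]^d$. Taylor's theorem and $G(x\pm le_i)\ge0$ then give
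$$l|\partial_iG(x)|\le b+\lambda h^2+\Gamma h^3.$$
Expanding $G$ about $x$ shows that $\max_QG\lesssim b+\Gamma h^2$ for every cell. Only $O(h^{1-d}\log(1/h))$ cells have a side contained in $[0,h]$ or $[1-h,1]$, so their total is within the claimed bound.

The remaining cells are cubes of side $h$ in $[h,1-h]^d$. For them, the same expansion gives
$$\max_QG\lesssim b+\lambda h^2+\Gamma h^3.$$
Fix a large constant $C_2\ge16d$. Cells with $\lambda\le C_2(bh^{-2}+\Gamma h)$ contribute $O(b+\Gamma h^3)$ each, which is again within the bound. Call the other cells *steep*. They satisfy $\max_QG\lesssim\lambda h^2$.

*A convex direction.* For $v\in[-1,1]^d$, add the expansions of $G(x+hv)\ge0$ and $G(x-hv)\ge0$. This gives $v^\top Hv\ge-\kappa$ for some $0\le\kappa\lesssim bh^{-2}+\Gamma h$. Taking $v=e_i$ and $v=e_i\pm e_k$ yields
$$H_{ii}\ge-\kappa,\qquad 2|H_{ik}|\le H_{ii}+H_{kk}+\kappa\quad(i\ne k).$$
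For large $C_2$, a steep cell has $\lambda>2\kappa$. Hence $H_{ii}\ge\lambda/2$ for some $i$.

Group the steep cells by such an index $i$ and by the power of two $L$ with $L\le\lambda<2L$. Since $8d\,\Gamma h\le L\le\Gamma$, there are $O(\log(1/h))$ groups.

*Counting along a row.* Take two cells $Q,Q'$ of one group in the same row parallel to axis $i$, with chosen points $x,x'$. Suppose that $t=|x_i-x_i'|\le L/(8\Gamma)$. Let $x''\in Q$ be $x'$ with its $i$th coordinate replaced by $x_i$. On the segment from $x''$ to $x'$,
$$\partial_i^2G\ge L/2-\Gamma(dh+t)\ge L/4.$$
At both ends, $G\lesssim Lh^2$. At the midpoint, strong convexity gives
$$0\le G\le O(Lh^2)-Lt^2/32,$$
so $t\lesssim h$.

Each stretch of the row of length $L/(8\Gamma)$ therefore contains the chosen points of only $O(1)$ cells of the group. The row thus contains $O(\Gamma/L)$ such cells, and together they contribute $O(\Gamma h^2)$. Summing over at most $h^{1-d}$ rows and $O(\log(1/h))$ groups gives $O(\Gamma h^{3-d}\log(1/h))$. ☐
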